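\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Extremal Types Theorem on Countable Alphabets\footnote{{\it MSC 2020 Subject Classifications.} Primary 60F05, 60G70; secondary 60C05, 62G32. {\it Keywords and phrases.} Extremal types, tail index, size-biased permutation, missing mass, regular variation.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $iid$ sample from a distribution with countably infinite support, call an observation extreme if its letter has not occurred before. Let $Z_m$ be minus the logarithm of the probability of the $m$th such letter. All non-degenerate limit laws of $(Z_m-b_m)/a_m$, with $a_m$ bounded away from zero, are determined. They form three families: lattice laws, log-gamma laws and generalized Pareto laws. A necessary and sufficient condition is given for attraction to each law, with no regularity assumed of the distribution. The lattice limits occur only in Zhang's Domain 1 and the others only in his Domain 2. The restriction on $a_m$ is needed, since without it every law is a limit. It is also shown that the rescaled missing mass at the $m$th discovery has a non-degenerate limit on $(0,\infty)$ if and only if the ratio of consecutive ordered probabilities converges to a number in $(0,1)$.
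\end{abstract}

\section{Introduction and Summary.}

Let $X_1,X_2,\dots$ be independent draws from a distribution $P=\{p_k;k\geq1\}$ on a countable alphabet $\mathscr{X}=\{\ell_k;k\geq 1\}$. Zhang (2018) proposed to regard $X_{n+1}$ as an extreme value when its letter is absent from $X_1,\dots,X_n$. This event has probability $t_n/n$, where
\[
t_n=\sum_{k\geq1}np_k(1-p_k)^n
\]
is his tail index. He placed $P$ in Domain 0 if $t_n\to0$, in Domain 1 if $0<\limsup t_n<\infty$, in Domain 2 if $t_n\to\infty$, and in Domain $T$ otherwise, and he proved that Domain 0 consists of the distributions with finite support. We assume throughout that the support is infinite and that $p_1\geq p_2\geq\cdots>0$.

These domains were introduced as counterparts of the three classical domains of attraction. The classical domains, however, come from a limit theorem. By Fisher and Tippett (1928) and Gnedenko (1943), a normalized maximum can converge only to a law in one of three families, and a domain is the set of distributions for which a given limit occurs. Zhang's domains have no limit laws attached to them. This paper finds the limit laws of his extreme values and the distributions attracted to each.

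Let $\ell_{J_m}$ be the $m$th distinct letter to appear, that is, the $m$th extreme value. Letters carry no numerical values, so we measure an extreme by its rarity,
\[
Z_m=-\ln p_{J_m}.
\]
The index $m$ counts discoveries and not draws. This matters for thin tails: Zhang showed that $t_n$ oscillates forever under a geometric distribution, whereas $Z_m$ will be seen to have a limit law.

\begin{remark}
The limit theory of infinite urn schemes, begun by Karlin (1967) and surveyed by Gnedin, Hansen and Pitman (2007), mostly concerns counts of letters and mostly assumes regular variation. The closest converse result known to us is that of Barbour and Gnedin (2009). They show that if the variances of the small counts all diverge and their correlations converge, then regular variation holds. Their limits are Gaussian, and their hypothesis excludes Domains 1 and $T$.
\end{remark}

\begin{remark}
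The sequence $\{J_m\}$ is the size-biased permutation of $P$. Approximations for successive sampling from large finite populations go back to Ros\'en (1972). Pitman and Tran (2015) obtain limits for finitely many $iid$ weights, and Borga, Chatterjee and Diaconis (2025) obtain permuton and local limits. For an exactly geometric $P$ the permutation is regenerative and has a stationary two-sided version; see Pitman and Tang (2019). The direct half of our result, Theorem \ref{direct}, is in the spirit of these works. The main contribution is the converse, Theorem \ref{types}.
\end{remark}

\begin{remark}
Gamma laws arise as limits of exponential families in Balkema, Kl\"uppelberg and Resnick (1999), and Lemma \ref{family} is a variant of their stability property on the logarithmic scale. Generalized Pareto laws arise as limits of excesses in Balkema and de Haan (1974) and Pickands (1975). The two-sided size-biased orders used below, and the inequality for transposing adjacent letters, can be found in Gnedin (2023).
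\end{remark}

\begin{definition}\label{attr}
$P$ is {\it attracted} to a non-degenerate law $G$ on the real line if
\[
(Z_m-b_m)/a_m\Rightarrow G
\]
for some constants $b_m$ and $a_m$ with $\inf_m a_m>0$.
\end{definition}

The choice $a_m=1$ amounts to rescaling $p_{J_m}$, and a larger $a_m$ amounts to taking a root as well. As usual, two laws are of the same {\it type} if an increasing affine map carries one to the other. Three families will appear.
\begin{enumerate}
\item For $0<q<1$, the lattice law $L_q$ is the law of
\begin{equation}\label{Lq}
\sum_{i\geq1}1[\tau^*_{-i}>\tau^*_0]-\sum_{i\geq1}1[\tau^*_i<\tau^*_0],
\end{equation}
where $\tau^*_i$, $i\in\Z$, are independent exponential variables with rates $q^i$.
\item For $0\leq\alpha<1$, the log-gamma law $\Lambda_\alpha$ is the law of $-\ln\Gamma_{1-\alpha}$, where $\Gamma_\beta$ is a standard gamma variable of shape $\beta$. Thus $\Lambda_0$ is the Gumbel law.
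\item For $\xi\geq0$, the generalized Pareto law $W_\xi$ has survival function $(1+\xi z)^{-1/\xi}$, $z\geq0$, read as $e^{-z}$ when $\xi=0$.
\end{enumerate}
Let $F$ be the distribution function of $Z_1$, so that $\bar F(x)=1-F(x)=\sum_kp_k1[p_k<e^{-x}]$. The corresponding conditions on $P$ are as follows.
\begin{enumerate}
\item[(C1)] $p_{k+1}/p_k\to q\in(0,1)$.
\item[(C2)] $t_n$ is regularly varying with index $\alpha\in[0,1)$.
\item[(C3)] $t_n$ is regularly varying with index $1$, and $F$ is in the classical max-domain of attraction with extreme value index $\xi\geq0$.
\end{enumerate}

The main results are these.
\begin{enumerate}
\item Up to type, $L_q$, $\Lambda_\alpha$ and $W_\xi$ are the only laws that attract any distribution in the sense of Definition \ref{attr}.
\item Their domains of attraction are given exactly by (C1), (C2) and (C3) respectively.
\item The domains of the first family lie in Domain 1, and those of the other two lie in Domain 2. No distribution in Domain $T$ is attracted to any law.
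\end{enumerate}
Three further results complement them.
\begin{enumerate}
\item Attraction of $Z_m$ alone forces joint convergence of any fixed number of consecutive extremes.
\item The missing mass after $m$ discoveries can be rescaled to have a non-degenerate limit on $(0,\infty)$ if and only if (C1) holds.
\item If $a_m\to0$ were allowed, every law would be a limit.
\end{enumerate}

Section 2 contains the theorems and their proofs. Section 3 gives examples, including the one behind the last statement. Section 4 expresses the results through waiting times that can be observed in the sample.

\section{Main Results.}

Let the draws be made at the points of a Poisson process of unit rate. This does not change $\{J_m\}$, and the first occurrence times $\tau_k$ of the letters become independent exponential variables with rates $p_k$. Put
\[
T_m=\tau_{J_m},\qquad M_m=\sum_{j>m}p_{J_j},\qquad N(s)=\#\{k;\tau_k\leq s\}.
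\]
Thus $M_m$ is the missing mass after $m$ discoveries. Put also
\[
\Phi(s)=\sum_k(1-e^{-sp_k}),\qquad u(s)=\Phi'(s)=\sum_kp_ke^{-sp_k},\qquad P_s\{k\}=\frac{p_ke^{-sp_k}}{u(s)}.
\]
The function $\Phi$ is the mean of $N$ and increases to infinity. Let $\sigma_m=\Phi^{-1}(m)$.

We use one result from the classical theory; see de Haan and Ferreira (2006, Theorems 1.1.3, 1.1.6 and 1.2.1). Suppose that $F$ has an infinite right endpoint and that the affinely normalized maxima of $iid$ variables with law $F$ have a non-degenerate limit. Then the extreme value index satisfies $\xi\geq0$, and for some positive function $f$,
\begin{equation}\label{gpd}
\bar F(x+zf(x))/\bar F(x)\to(1+\xi z)^{-1/\xi}\qquad(x\to\infty,\ z>0).
\end{equation}

\begin{lemma}\label{rv}
For $\alpha\in[0,1]$, $t_n$ is regularly varying with index $\alpha$ if and only if $u$ is regularly varying with index $\alpha-1$. In that case $t_n\sim nu(n)\to\infty$.
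\end{lemma}
\begin{proof}
Given $\eps>0$, there is $\delta>0$ such that $1-p\geq e^{-(1+\eps)p}$ for $p\leq\delta$. Hence
\[
u((1+\eps)n)-e^{-\delta n}\leq t_n/n\leq u(n).
\]
Since $u(s)\geq p_ke^{-sp_k}$ for every $k$, the term $e^{-\delta n}$ is negligible. So regular variation of either $t_n$ or $u$ gives $t_n\sim nu(n)$.

Divergence is clear if $\alpha>0$. If $\alpha=0$, the law of $sp_k$ under $P_s$ has Laplace transform $u((1+\theta)s)/u(s)\to(1+\theta)^{-1}$, and so converges to the exponential law. Its largest atom therefore tends to zero. For large $s$ some $k$ has $1\leq sp_k\leq2$, and then $P_s\{k\}\geq e^{-2}/(su(s))$. Thus $su(s)\to\infty$.
\end{proof}

In general $u$ can drop by an arbitrarily large factor when $s$ doubles. We first study $P$ at times not preceded by such a drop.

\begin{definition}
A sequence $s_n\to\infty$ is {\it regular} if
\[
\liminf_n s_nu(s_n)>0\quad\mbox{and}\quad\sup_n\frac{u(\lambda s_n)}{u(s_n)}<\infty\ \mbox{ for every }\lambda\in(0,1).
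\]
Let $\mu_n$ be the law of $s_np_k$ when $k$ has law $P_{s_n}$. If $\{s_n\}$ is regular, $s_nu(s_n)\to\rho\in(0,\infty]$ and $\mu_n\Rightarrow\mu$ on $[0,\infty)$, then $(\rho,\mu)$ is a {\it local limit} of $P$. It is {\it dense} if $\rho=\infty$, {\it sparse} if $\rho<\infty$ and $\mu\{0\}=0$, and {\it trivial} if $\mu\{0\}=1$.
\end{definition}

We have $u(\lambda s_n)/u(s_n)=\int e^{(1-\lambda)y}\mu_n(dy)$. Hence $\{\mu_n\}$ is tight along a regular sequence, and every regular sequence has a subsequence with a local limit. Along that subsequence, uniform integrability gives
\begin{equation}\label{U}
\frac{u(\lambda s_n)}{u(s_n)}\to U(\lambda)=\int e^{(1-\lambda)y}\mu(dy)\in(0,\infty),\qquad\lambda>0.
\end{equation}
For the same reason, the law $\mu_n^\lambda$ of $s_np_k$ under $P_{\lambda s_n}$ converges to
\[
\mu^\lambda(dy)=e^{(1-\lambda)y}\mu(dy)/U(\lambda),
\]
together with all its moments. These convergences are locally uniform in $\lambda>0$.

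\begin{lemma}\label{exist}
\begin{enumerate}
\item $P$ has a local limit.
\item If $P$ has no dense local limit, then all its local limits are sparse.
\item If $u$ is not slowly varying, then $P$ has a non-trivial local limit. If in addition $P$ has a dense local limit, then it has one that is both dense and non-trivial.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, let $s_n$ maximize $s^2u(s)$ on $[0,1/p_n]$. Since $u(1/p_n)\geq p_n/e$, we have $s_n^2u(s_n)\geq1/(ep_n)$. Therefore $s_n\to\infty$ and $s_nu(s_n)\geq1/e$. Also $u(\lambda s_n)\leq\lambda^{-2}u(s_n)$ for $\lambda<1$, so $\{s_n\}$ is regular.

For part 2, suppose a local limit has $\mu\{0\}=\kappa>0$. Then $U\geq\kappa$, so there are $\lambda_n\to\infty$ with $u(\lambda_ns_n)\geq\kappa u(s_n)/2$. The sequence $\{\lambda_ns_n\}$ is regular and yields a dense limit.

For part 3, choose $\delta\in(0,1/2)$ such that the closed set $\{s;u(2s)\leq(1-\delta)u(s)\}$ is unbounded. Given a regular sequence $\{s_n\}$, let $s_n'$ be the first point of this set in $[s_n,\infty)$. On $[s_n,s_n')$ we have $u(2s)>u(s)/2$. Doubling $s$ until it reaches or passes $s_n'$ gives
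\[
su(s)\leq2s_n'u(s_n'),\qquad s_n\leq s\leq s_n'.
\]
In particular $s_n'u(s_n')\geq s_nu(s_n)/2$. For $\lambda<1$, put $s=\max(\lambda s_n',s_n)$ and $c_\lambda=\sup_nu(\lambda s_n)/u(s_n)$. Then
\[
u(\lambda s_n')\leq c_\lambda u(s)\leq2c_\lambda u(s_n')/\lambda.
\]
So $\{s_n'\}$ is regular. Its limits have $U(2)\leq1-\delta$ and are non-trivial. They are dense if $s_nu(s_n)\to\infty$.
\end{proof}

The next two lemmas describe the discoveries in the dense and the sparse case.

\begin{lemma}\label{dense}
Let $\{s_n\}$ have a dense limit, let $\lambda>0$, and let $m_n=\Phi(\lambda s_n)+O(1)$ be integers. Then $T_{m_n}/(\lambda s_n)\to1$ and $M_{m_n}/u(\lambda s_n)\to1$ in probability. For any sets $A_n$ of indices,
\[
\Pr(J_{m_n+1}\in A_n\mid J_1,\dots,J_{m_n})-P_{\lambda s_n}(A_n)\to0
\]
in probability. In particular, the total variation distance between the law of $J_{m_n}$ and $P_{\lambda s_n}$ tends to zero.
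\end{lemma}
\begin{proof}
The sequence $\{\lambda s_n\}$ also has a dense limit, so take $\lambda=1$. Fix $\eps\in(0,1)$. The variance of $N(s)$ is at most $su(s)$, and
\[
|\Phi((1\pm\eps)s_n)-\Phi(s_n)|\geq\eps s_nu(2s_n).
\]
Since $s_nu(s_n)\to\infty$, Chebyshev's inequality and (\ref{U}) give $T_{m_n}/s_n\to1$ in probability.

The variable $M(A,s)=\sum_{k\in A}p_k1[\tau_k>s]$ has mean $u(s)P_s(A)$. Its variance is at most $\sum_kp_k^2e^{-sp_k}\leq u(s/2)/s$, which is $o(u(s_n)^2)$ at $s=(1\pm\eps)s_n$. Its means at these two times differ from its mean at $s_n$ by at most $(|U(1\pm\eps)-1|+o(1))u(s_n)$. Since $M(A,s)$ is monotone in $s$, letting $\eps\downarrow0$ yields
\[
M(A_n,T_{m_n})/u(s_n)-P_{s_n}(A_n)\to0
\]
in probability. Taking all indices for $A_n$ gives the claim about $M_{m_n}$. The conditional probability in the lemma equals $M(A_n,T_{m_n})/M_{m_n}$. For the last claim, replace $m_n$ by $m_n-1$ and take expectations.
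\end{proof}

A {\it configuration} is a non-increasing family $\{y_i;i\in I\}$ of positive numbers, indexed by an interval $I\ni0$ of integers, such that $\sum_iy_ie^{-\lambda y_i}<\infty$ for all $\lambda>0$. A compact subset of $(0,\infty)$ then contains $y_i$ for only finitely many $i$, and $\sum_{i>0}y_i$ and $\sum_{i\leq0}e^{-\lambda y_i}$ are finite. Take independent exponential times $\tau_i^*$ with rates $y_i$, and put
\[
N^*(v)=\#\{i>0;\tau_i^*\leq v\}-\#\{i\leq0;\tau_i^*>v\},\qquad v>0.
\]
Almost surely $N^*$ is finite and increases by unit jumps from $\inf I-1$ to $\sup I$. For $j\in I$, let $J_j^*$ be the index whose arrival takes $N^*$ to $j$, and let $M_j^*=\sum_{l>j}y_{J_l^*}$. Then $J^*$ is a random bijection of $I$. It has the following property.
\begin{enumerate}
\item[(R)] Fix a finite interval $[l,r]\subset I$ and any ordering of it. With positive probability, its indices arrive in that order, after all indices below $l$ and before all indices above $r$.
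\end{enumerate}
Indeed, with probability $\prod_{i<l}(1-e^{-y_i})\prod_{i>r}e^{-2y_i}>0$ the lower indices arrive before time 1 and the higher ones after time 2. The others can arrive in $(1,2)$ in any order.

\begin{lemma}\label{sparse}
Let $\{s_n\}$ have a sparse limit, and let $k_n$ be any indices such that $s_np_{k_n}$ converges in $(0,\infty)$. Along a subsequence, $s_np_{k_n+i}\to y_i\in[0,\infty]$ for every $i\in\Z$. The $y_i$ in $(0,\infty)$ form a configuration $\{y_i;i\in I\}$, and
\[
(J_{k_n+j}-k_n,\ s_nM_{k_n+j})_{j\in I}\Rightarrow(J_j^*,M_j^*)_{j\in I}
\]
in the sense of finite-dimensional distributions. If $r=\sup I$ or $r=\inf I-1$ is finite, then $\{J_1,\dots,J_{k_n+r}\}=\{1,\dots,k_n+r\}$ with probability tending to one.
\end{lemma}
Such indices $k_n$ exist because $\mu(0,\infty)>0$. A configuration obtained in this way is called a {\it limit configuration} of $P$.
\begin{proof}
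Put $y_{n,i}=s_np_{k_n+i}$. A diagonal argument gives the limits $y_i$, and Fatou's lemma shows that those in $(0,\infty)$ form a configuration. In particular $y_i\to0$ and $y_{-i}\to\infty$ as $i\to\infty$. The measures $\sum_iy_{n,i}e^{-\lambda y_{n,i}}\delta_{y_{n,i}}$ converge weakly to the finite measure $\rho U(\lambda)\mu^\lambda$, which has no mass at zero. Consequently
\begin{equation}\label{tails}
\lim_{L\to\infty}\limsup_n\Big(\sum_{i>L}y_{n,i}+\sum_{i<-L}e^{-\lambda y_{n,i}}\Big)=0,\qquad\lambda>0.
\end{equation}

Couple the arrival times by $\tau_{k_n+i}/s_n=E_i/y_{n,i}$ and $\tau_i^*=E_i/y_i$, with $E_i$ independent standard exponential variables. Fix $0<v<w$. By (\ref{tails}), for large $L$ and $n$ it is very likely that all $i<-L$ arrive before rescaled time $v$ and all $i>L$ after $w$. The same holds in the limit configuration. The remaining finitely many rescaled times converge almost surely in $[0,\infty]$. Moreover, $N(s_nv)-k_n$ is given in terms of the rescaled times by the formula defining $N^*(v)$. Hence the indices arriving in $(v,w)$, their ranks less $k_n$, and the rescaled missing masses all converge in probability. Letting $v\downarrow0$ and $w\uparrow\infty$ proves the convergence.

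The event in the last claim fails with probability at most
\[
\sum_{i\leq r}e^{-vy_{n,i}}+v\sum_{i>r}y_{n,i}
\]
for any $v>0$. Let $n\to\infty$, using (\ref{tails}). Then let $v\to\infty$ if $r=\sup I$, and $v\to0$ if $r=\inf I-1$.
\end{proof}

\begin{theorem}\label{direct}
The following limits hold as $m\to\infty$, jointly for any finite set of $j\in\Z$.
\begin{enumerate}
\item Under {\rm(C1)}, $P$ is in Domain 1 and
\[
\Big(\frac{Z_{m+j}+\ln p_m}{\ln(1/q)},\ \frac{M_{m+j}}{p_m}\Big)\Rightarrow(J_j^*,M_j^*),
\]
where the configuration is $\{q^i;i\in\Z\}$. The sequence $\{J_j^*-j\}$ is stationary with marginal law $L_q$.
\item Under {\rm(C2)}, $P$ is in Domain 2, and the variables $Z_{m+j}-\ln\sigma_m$ converge to independent variables with law $\Lambda_\alpha$.
\item Under {\rm(C3)}, $P$ is in Domain 2, the function $f$ in {\rm(\ref{gpd})} tends to infinity, and the variables $(Z_{m+j}-\ln\sigma_m)/f(\ln\sigma_m)$ converge to independent variables with law $W_\xi$.
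\end{enumerate}
\end{theorem}
\begin{proof}
Under (C1), take $s_n=1/p_n$ and $k_n=n$. The ratios $p_{k+1}/p_k$ are eventually below some $\bar q<1$, and $ye^{-\lambda y}\leq c_\lambda\min(y,1/y)$. Dominated convergence gives
\[
s_nu(\lambda s_n)\to\sum_{i\in\Z}q^ie^{-\lambda q^i},\qquad\lambda>0.
\]
So $\{s_n\}$ has a sparse limit, and Lemma \ref{sparse} applies to every subsequence with $y_i=q^i$. As $s_{n+1}/s_n$ is bounded, so is $su(s)$. Since $t_n\leq nu(n)$ and the support is infinite, $P$ is in Domain 1.

The rank of index $i$ in the limit is
\[
R_i=N^*(\tau_i^*)=i+\#\{l>i;\tau_l^*<\tau_i^*\}-\#\{l<i;\tau_l^*>\tau_i^*\}.
\]
Shifting the indices multiplies all rates by one constant and leaves the law of the order unchanged. This proves stationarity. It also gives $\Pr(J_0^*=i)=\Pr(R_i=0)=\Pr(R_0=-i)$, and $-R_0$ is the variable (\ref{Lq}).

Under (C2) or (C3), with $\alpha=1$ in the latter case, Lemma \ref{rv} shows that $P$ is in Domain 2 and that $\{\sigma_m\}$ has a dense limit with $U(\lambda)=\lambda^{\alpha-1}$. By Lemma \ref{dense} and successive conditioning, the $J_{m+j}$ behave asymptotically on product sets as independent variables with law $P_{\sigma_m}$. If $\alpha<1$, then $\mu$ is the law of $\Gamma_{1-\alpha}$, which proves part 2.

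Now suppose only that $u$ is slowly varying. Then $sp_k\to0$ in $P_s$-probability, so
\begin{equation}\label{slow}
\bar F(\ln s)/u(s)=\sum_ke^{sp_k}1[sp_k<1]P_s\{k\}\to1.
\end{equation}
The density with respect to $P_s$ of $P$ conditioned on $\{k;sp_k<1\}$ therefore tends to one in probability. By Lemma \ref{dense},
\begin{equation}\label{excess}
d_{TV}\big(\mathcal{L}(Z_m),\ \mathcal{L}(Z_1\mid Z_1>\ln\sigma_m)\big)\to0.
\end{equation}
The limit in part 3 now follows from (\ref{gpd}). By (\ref{slow}), $\bar F(x+c)\sim\bar F(x)$ for every $c$, so (\ref{gpd}) forces $f\to\infty$.
\end{proof}

We turn to the converse. The plan is to show that attraction leaves very few possibilities for a local limit, and then that the behavior found along one regular sequence persists at all later times. We use the convergence of types theorem in the following form.
\begin{enumerate}
\item[(T)] Suppose $V_n\Rightarrow H$ and $(V_n-b_n)/a_n\Rightarrow G$, where $G$ is non-degenerate and $\inf a_n>0$. Then $H$ is non-degenerate and of the type of $G$.
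\end{enumerate}
Here $H$ cannot be degenerate, because $\inf a_n>0$ would then make $G$ degenerate.

\begin{lemma}\label{distinct}
The laws $L_q$ $(0<q<1)$, the laws of $-\ln\Gamma_\beta$ $(\beta>0)$ and the laws $W_\xi$ $(\xi\geq0)$ are of pairwise different types.
\end{lemma}
\begin{proof}
The three families have supports $\Z$ (by (R)), $\mathbb{R}$ and $[0,\infty)$. The $W_\xi$ are distinguished by their tails. The log-density of $\ln\Gamma_\beta$ is $\beta x-e^x$ plus a constant, and no increasing affine substitution other than the identity preserves this form.

An increasing affine map between two laws $L_q$ is an integer shift. As $i\to\infty$,
\[
q^{-i}L_q\{i\}=\int_0^\infty\Pr(\tau_i^*>v,\ N^*(v)=-1)\,dv\to\int_0^\infty\Pr(N^*(v)=-1)\,dv.
\]
The last integrand is positive and is at most the integrable function $\sum_{l\geq0}e^{-vq^{-l}}$. Hence $L_q\{i+1\}/L_q\{i\}\to q$, and the type determines $q$.
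\end{proof}

\begin{lemma}\label{family}
Let $\mu$ be a non-degenerate law on $(0,\infty)$. For $\theta\geq0$, let $H_\theta$ be the law of $\ln y$ under the probability measure proportional to $e^{-\theta y}\mu(dy)$. If all $H_\theta$ are of one type, then $\mu$ is a gamma law with some shape and scale.
\end{lemma}
\begin{proof}
The $H_\theta$ are distinct, have a common support $S$, and decrease stochastically in $\theta$. Let $\phi_\theta$ be the increasing affine map carrying $H_0$ to $H_\theta$. Then $\phi_\theta(S)=S$, and comparison of quantiles gives $\phi_\theta(w)\leq w$ on $S$.

Suppose some $\phi_\theta$ has slope different from one, and let $w_0$ be its fixed point. The last inequality places $S$ on one side of $w_0$. Invariance under $\phi_\theta$ and its inverse shows that $S$ is infinite and has $w_0$ as an endpoint. Every one of the maps therefore fixes $w_0$, and so they commute.

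The images of $H_0$ under $\phi_2\phi_1$ and $\phi_1\phi_2$ have densities
\[
c\exp(-e^{\phi_2^{-1}(w)}-2e^w)\quad\mbox{and}\quad c\exp(-2e^{\phi_1^{-1}(w)}-e^w)
\]
with respect to $H_0$, with the same constant $c$. Write $\phi_\theta^{-1}(w_0+d)=w_0+c_\theta d$. Equality of the two densities gives
\[
e^{c_2d}+e^d=2e^{c_1d}\qquad\mbox{whenever }w_0+d\in S.
\]
But $1,c_1,c_2$ are distinct, so by Rolle's theorem this equation has at most two real roots. This is a contradiction.

All $\phi_\theta$ are therefore translations, and each tilted law is a rescaling of $\mu$. The tilted laws with $\theta>0$ have finite moments, so $\mu$ does too. If $\eta(\theta)$ is the tilted mean, then the tilted variance is $-\eta'(\theta)=\eta(\theta)^2/\beta$ for a constant $\beta>0$. Hence $\eta(\theta)=\beta/(\theta+b)$ for some $b>0$, and the Laplace transform of $\mu$ is $(1+\theta/b)^{-\beta}$.
\end{proof}

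\begin{lemma}\label{local}
Let $P$ be attracted to $G$, and let $(\rho,\mu)$ be a non-trivial local limit.
\begin{enumerate}
\item If $\rho=\infty$, then $\mu$ is a gamma law of some shape $\beta>0$, and $G$ is of the type of $-\ln\Gamma_\beta$.
\item If $\rho<\infty$, then $G$ has an atom.
\item If the limit is sparse, then each of its limit configurations has the form $\{y_0q^i;i\in\Z\}$ with $0<q<1$, and $G$ is of the type of $L_q$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\it Part 1.} Let $Y_{n,\lambda}$ have law $\mu_n^\lambda$, and let $m_n(\lambda)=\lceil\Phi(\lambda s_n)\rceil$. By Lemma \ref{dense}, the laws of $Z_{m_n(\lambda)}-\ln s_n$ and $-\ln Y_{n,\lambda}$ differ by $o(1)$ in total variation. So for each $\lambda$, the variables $-\ln Y_{n,\lambda}$, suitably centered and divided by $a_{m_n(\lambda)}$, converge to $G$.

We first show that $\kappa=\mu\{0\}$ is zero. Suppose that $0<\kappa<1$, and write $a_n'=a_{m_n(1)}$. With probability bounded away from zero, $\ln Y_{n,1}$ lies in a fixed compact set. The centering constants divided by $a_n'$ are therefore bounded, and along a subsequence
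\[
-(\ln Y_{n,1})/a_n'\Rightarrow G_1,
\]
a translate of $G$. Since $\kappa>0$, no subsequence of $\ln Y_{n,1}$ is tight, so $a_n'\to\infty$. Hence $G_1$ is carried by $[0,\infty)$ and $G_1\{0\}\geq1-\kappa$.

The density of $\mu_n^2$ with respect to $\mu_n$ is $e^{-y}/(U(2)+o(1))$. It tends to $1/U(2)$ uniformly on $\{-\ln y\geq\eps a_n'\}$ for each $\eps>0$. Thus $-(\ln Y_{n,2})/a_n'\Rightarrow G_2$, where $G_2$ equals $G_1/U(2)$ on $(0,\infty)$ and has its remaining mass at zero. That mass is at least $\mu^2(0,\infty)>0$. So $G_2$ is non-degenerate, and it is of the type of $G_1$ by convergence of types. Laws of one type have equal masses at their left endpoints, which forces $U(2)=1$. This is impossible for a non-trivial limit.

Hence $\kappa=0$, and $-\ln Y_{n,\lambda}$ converges on the real line for every $\lambda$. By (T), all these limits are non-degenerate and of the type of $G$. Lemma \ref{family} finishes part 1.

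{\it Part 2.} Choose $k_n$ such that $s_np_{k_n}$ converges in $(0,\infty)$, and put
\[
B_n=\#\{k>k_n;\tau_k\leq2s_n\}+\#\{k<k_n;\tau_k>s_n\}.
\]
The mean of $B_n$ is at most $2e^{s_np_{k_n}}s_nu(s_n)+u(s_n)/p_{k_n}$, which is bounded by some $c$. Since $B_n$ is independent of $\tau_{k_n}$, the event $\{s_n<\tau_{k_n}\leq2s_n,\ B_n\leq2c\}$ has probability bounded away from zero. On this event the rank of letter $\ell_{k_n}$ is within $2c$ of $k_n$. So there are $m_n\to\infty$ with $\liminf\Pr(J_{m_n}=k_n)>0$. The normalized variables $Z_{m_n}$ thus have atoms of mass bounded away from zero. Their locations are bounded by tightness, and so $G$ has an atom.

{\it Part 3.} Put $x_i=-\ln y_i$, and let $H_j$ be the law of $x_{J_j^*}$. By Lemma \ref{sparse}, $Z_{k_n+j}-\ln s_n\Rightarrow H_j$ for $j\in I$. By (T), each $H_j$ is non-degenerate and of the type of $G$. By (R), they all have the support $S=\{x_i;i\in I\}$, which has no finite accumulation point.

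The increasing affine map carrying $H_0$ to $H_j$ maps $S$ onto itself. If its slope were not one, an orbit in $S$ would accumulate at its fixed point. Therefore $H_j$ is the translate of $H_0$ by some $d_j$.

We claim that $d_j$ is strictly increasing. For $j,j+1\in I$ and $i\neq l$,
\[
\Pr(J_j^*=i,J_{j+1}^*=l)=\iint_{v<w}y_iy_le^{-y_iv-y_lw}Q(v,w)\,dv\,dw.
\]
Here $Q(v,w)$ is the probability that no other index arrives in $(v,w)$ and that $N^*(v)$, computed with both $i$ and $l$ unseen, equals $j-1$. It is symmetric in $i$ and $l$. If $y_i>y_l$, exchanging $i$ and $l$ multiplies the integrand by $e^{-(y_i-y_l)(w-v)}<1$, and the integral is positive by (R). Take $z$ with points of $S$ on both sides, and sum over the pairs with $x_i\leq z<x_l$. This gives $H_{j+1}(z,\infty)>H_j(z,\infty)$, which proves the claim.

Since $I$ has at least two elements, some $d_j$ is not zero. The translations preserving $S$ thus form a group $h\Z$ with $h>0$, and the $d_j$ are distinct elements of it. Let $A=[x,x+h)$. Because $J^*$ is a bijection and the sets $A-d_j$ are disjoint,
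\[
\#\{i;x_i\in A\}=\sum_{j\in I}H_j(A)=\sum_{j\in I}H_0(A-d_j)\leq1.
\]
So $S=x_0+h\Z$, and each value is taken once. That is, $I=\Z$ and $y_i=y_0q^i$ with $q=e^{-h}$. Then $H_0$ is of the type of $L_q$.
\end{proof}

\begin{lemma}\label{persist}
Suppose that $P$ has no dense local limit, and that for one $q\in(0,1)$ every limit configuration has the form $\{y_0q^i;i\in\Z\}$. Then $p_{k+1}/p_k\to q$.
\end{lemma}
\begin{proof}
By Lemma \ref{exist}, local limits exist and are all sparse. Take $s_n$ and $k_n$ giving a limit configuration. Suppose that $|p_{k+1}/p_k-q|>\eps$ for infinitely many $k$, where $0<\eps<1-q$. Let $k_n'$ be the first such index with $k_n'\geq k_n$, and put $s_n'=1/p_{k_n'}$. Then $k_n'-k_n\to\infty$, and hence $r_n=s_n'/s_n\to\infty$.

We check that $\{s_n'\}$ is regular. Clearly $s_n'u(s_n')\geq1/e$. For $\lambda<1$, split the sum $s_n'u(\lambda s_n')$ into three parts.
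\begin{enumerate}
\item The terms with $k>k_n'$ contribute at most $e\,s_n'u(s_n')$.
\item The terms with $k_n\leq k\leq k_n'$ contribute $O(1)$, because $s_n'p_k\geq(q+\eps)^{k-k_n'}$ and $ye^{-\lambda y}\leq c_\lambda/y$.
\item For large $n$, the terms with $k<k_n$ have $s_np_k\geq y_0/2$. They contribute at most $r_ne^{-(\lambda r_n-1)y_0/2}s_nu(s_n)$, which tends to zero.
\end{enumerate}
So $\{s_n'\}$ is regular, and a subsequence has a sparse limit. Lemma \ref{sparse} with the indices $k_n'$ now gives $p_{k_n'+1}/p_{k_n'}\to q$ along a further subsequence. This contradicts the choice of $k_n'$.
\end{proof}

\begin{theorem}[Extremal types]\label{types}
A distribution $P$ with infinite support is attracted to a non-degenerate law $G$, in the sense of Definition \ref{attr}, if and only if one of the following holds:
\begin{enumerate}
\item $P$ satisfies {\rm(C1)} and $G$ is of the type of $L_q$;
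\item $P$ satisfies {\rm(C2)} and $G$ is of the type of $\Lambda_\alpha$;
\item $P$ satisfies {\rm(C3)} and $G$ is of the type of $W_\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{direct}. Let $P$ be attracted to $G$. It is enough to derive one of (C1)--(C3), since Theorem \ref{direct} and convergence of types then identify $G$.

\medskip\noindent{\it Case 1: $u$ is not slowly varying and $G$ has an atom.}
By part 3 of Lemma \ref{exist} and part 1 of Lemma \ref{local}, there is no dense local limit. By part 3 of Lemma \ref{local}, every limit configuration is geometric, and by Lemma \ref{distinct} its ratio is determined by $G$. Lemma \ref{persist} gives (C1).

\medskip\noindent{\it Case 2: $u$ is not slowly varying and $G$ has no atom.}
By Lemmas \ref{distinct} and \ref{local}, every non-trivial local limit is dense, and its $\mu$ is a gamma law whose shape $\beta$ is determined by $G$. Put
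\[
\eta(s)=-u'(s)/u(s),\qquad\chi(s)=(1/\eta)'(s).
\]
Under $P_s$, the variable $p_k$ has mean $\eta(s)$ and variance $\chi(s)\eta(s)^2$.

By Lemma \ref{exist}, some $\{s_n\}$ has a non-trivial limit. Then $s_n\eta(s_n)$ converges in $(0,\infty)$. Tilting a gamma law preserves its shape, so $\chi(\lambda s_n)\to1/\beta$ and $\lambda s_nu(\lambda s_n)\to\infty$, locally uniformly in $\lambda\geq1$.

Fix $\eps\in(0,1/\beta)$ and suppose that the closed set
\[
B=\{s;\ |\chi(s)-1/\beta|\geq\eps\ \mbox{ or }\ su(s)\leq1\}
\]
is unbounded. Let $s_n'$ be its first point in $[s_n,\infty)$, so that $s_n'/s_n\to\infty$. Integrating $\chi$ from $s_n$ gives constants $0<c<c'$ such that, for all large $n$,
\[
c\leq s\eta(s)\leq c',\qquad s_n\leq s\leq s_n'.
\]
For $\lambda<1$ it follows that $u(\lambda s_n')\leq\lambda^{-c'}u(s_n')$ as soon as $\lambda s_n'\geq s_n$. Also $s_n'u(s_n')\geq1$ by continuity. Hence $\{s_n'\}$ is regular. Each of its limits has mean at least $c$ and is non-trivial. Along a subsequence, therefore, $s_n'u(s_n')\to\infty$ and $\chi(s_n')\to1/\beta$. This contradicts $s_n'\in B$.

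So $B$ is bounded for every such $\eps$. Thus $\chi(s)\to1/\beta$ and $s\eta(s)\to\beta$, which makes $u$ regularly varying with index $-\beta$. Since $su(s)>1$ eventually, $\beta\leq1$. Lemma \ref{rv} gives (C2) with $\alpha=1-\beta$.

\medskip\noindent{\it Case 3: $u$ is slowly varying.}
By Lemma \ref{rv}, $t_n$ is regularly varying with index 1. Put $V(x)=\inf\{z;1/\bar F(z)\geq x\}$ and $c_m=1/\bar F(\ln\sigma_m)$. Since $\Phi(2s)-\Phi(s)\geq su(2s)\to\infty$, we have $\sigma_{m+1}\leq2\sigma_m$ eventually. By (\ref{slow}), $c_m\to\infty$ and $c_{m+1}/c_m\to1$.

Given $Z_1>\ln\sigma_m$, the quantile of $Z_1$ of order $1-1/x$ is $V(c_mx)$. So (\ref{excess}) and convergence of quantiles give
\begin{equation}\label{quant}
(V(c_mx)-b_m)/a_m\to g(x)
\end{equation}
at the continuity points $x>1$ of the non-constant function $g(x)=G^{-1}(1-1/x)$.

We extend (\ref{quant}) to $x>0$. Choose $\theta>1$ such that $g$ is not constant on $(\theta,\infty)$, and choose $m'=m'(m)$ with $c_m/c_{m'}\to\theta$. By monotonicity,
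\[
(V(c_mx)-b_{m'})/a_{m'}\to g(\theta x)
\]
at the continuity points $x>1/\theta$ of the right side. Comparing with (\ref{quant}) on $x>1$ shows that $a_m/a_{m'}$ has a limit $a\in(0,\infty)$ and that $(b_m-b_{m'})/a_{m'}$ has a finite limit $b$. Hence (\ref{quant}) extends to $x>1/\theta$, with limit $(g(\theta x)-b)/a$. Repeating this step extends it to a finite non-decreasing function $g$ on $(0,\infty)$.

The maximum of $n$ independent copies of $Z_1$ has the law of $V(nY_n)$, where $Y_n\Rightarrow1/E$ and $E$ is standard exponential. Choose $m=m(n)$ with $c_m/n\to1$. By (\ref{quant}), the normalized maximum converges to the non-degenerate variable $g(1/E)$. So $F$ is in a max-domain of attraction, and $\xi\geq0$ because its right endpoint is infinite. This is (C3).
\end{proof}

Theorems \ref{direct} and \ref{types} together relate Zhang's domains to limit laws.

\begin{corollary}
Let $P$ be attracted to $G$. If $G$ is discrete, then $P$ is in Domain 1. Otherwise $G$ is continuous and $P$ is in Domain 2. In both cases $((Z_{m+j}-b_m)/a_m)_{j\in\Z}$ converges in finite-dimensional distributions. No distribution in Domain $T$ is attracted to any law.
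\end{corollary}

The same method determines the scaling limits of the missing mass.

\begin{theorem}\label{mass}
There are constants $c_m>0$ such that $M_m/c_m$ converges to a non-degenerate law on $(0,\infty)$ if and only if {\rm(C1)} holds.
\end{theorem}
\begin{proof}
Under (C1), $M_m/p_m\Rightarrow M_0^*$ by Theorem \ref{direct}, and $M_0^*$ is non-degenerate by (R).

Conversely, suppose there is such a limit. Then $M_m$ is not asymptotically equivalent in probability to constants along any subsequence. So Lemma \ref{dense} excludes dense local limits, and the last claim of Lemma \ref{sparse} shows that every limit configuration has $I=\Z$. For each $j$, the law of $M_j^*$ is a rescaling of the given limit.

The variable $M_j^*$ is the sum of $y_i$ over a set obtained from $\{i;i>j\}$ by exchanging finitely many elements for equally many elements of $\{i;i\leq j\}$. By (R), every such set occurs with positive probability. The two smallest atoms of $M_j^*$ are therefore $r_j$ and $r_j+\delta_j$, where
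\[
r_j=\sum_{i>j}y_i,\qquad\delta_j=\min\{y_i-y_l;\ i\leq j<l,\ y_i>y_l\}.
\]
Hence $\delta_j=cr_j$ for a constant $c>0$ that depends only on the limit law. In particular $\delta_j$ is strictly decreasing.

If $y_a=\cdots=y_b$ were a maximal run of equal values with $a<b$, then $\delta_a=\min(\delta_{a-1},\delta_b)$, contrary to strict monotonicity. So there are no ties, and $\delta_j=y_j-y_{j+1}$. This gives
\[
r_{j-1}-2r_j+r_{j+1}=cr_j.
\]
Since $r_j\to0$, we get $r_j=r_0q^j$, where $q$ is the root in $(0,1)$ of $(1-q)^2=cq$. Thus $y_i=y_0q^i$, and Lemma \ref{persist} gives (C1).
\end{proof}

\section{Constructed Examples.}

The first example shows that every law in the three families occurs.

\begin{example}
By Karamata's theorem for Laplace transforms, $u(s)$ is regularly varying with index $\alpha-1$ whenever $\bar F(\ln s)$ is. Below, $c$ and $c'$ are positive constants, and the formula for $p_k$ is required only for large $k$.
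\begin{enumerate}
\item If $p_k=ck^re^{-\lambda k}$ with $\lambda>0$ and $r$ real, the limit is $L_q$ with $q=e^{-\lambda}$.
\item If $p_k=ce^{-k^\gamma}$ with $0<\gamma<1$, then $\bar F(x)\sim c'x^{1/\gamma-1}e^{-x}$, and the limit is $\Lambda_0$.
\item If $p_k=ck^{-\lambda}$ with $\lambda>1$, then $\bar F(x)\sim c'e^{-(1-1/\lambda)x}$, and the limit is $\Lambda_{1/\lambda}$.
\item If $p_k=ck^{-1}e^{-\sqrt{\ln k}}$, then $\bar F(x)\sim c'\sqrt{x}e^{-\sqrt x}$, and the limit is $W_0$.
\item If $p_k=c/(k\ln^\lambda k)$ with $\lambda>1$, then $\bar F(x)\sim c'x^{1-\lambda}$, and the limit is $W_{1/(\lambda-1)}$.
\end{enumerate}
\end{example}

The second example shows that membership in Domain 1 or Domain 2 does not by itself give a limit law.

\begin{example}
The distributions given by $p_k=ce^{-k^2}$ and by $p_{2k-1}=p_{2k}=2^{-k-1}$ are in Domain 1 and fail (C1). Neither is attracted to any law.

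Next take $2^r$ letters of probability $4^{-r}$ for each $r\geq1$. Then $t_n$ is of exact order $\sqrt n$. So $P$ is in Domain 2, and only (C2) could hold. But $Z_m$ takes its values in $(\ln4)\Z$, so its translates cannot converge to a continuous law. Again there is no attraction.
\end{example}

The last example explains the condition $\inf a_m>0$ in Definition \ref{attr}.

\begin{example}
Let $G$ be any law on the real line, and put $z_{r,i}=G^{-1}(i/(r+1))$ for $1\leq i\leq r$. Choose $\eps_r>0$ with $\eps_r\to0$ and $\eps_r\max_i|z_{r,i}|\leq r^{-2}$. For each $r\geq1$, form a block of $r$ letters with probabilities
\[
c\exp(-r^2-\eps_rz_{r,i}),\qquad1\leq i\leq r,
\]
where $c$ makes the total mass equal to one.

A letter of probability $p'$ precedes one of probability $p$ with probability at most $p'/p$. So the probability that some letter beyond block $r$ precedes some letter of the first $r$ blocks is at most $e^2r^2\sum_{j>r}je^{r^2-j^2}$, which tends to zero. Within block $r$, every order of discovery has probability between $e^{-2/r}/r!$ and $e^{2/r}/r!$.

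Hence, uniformly for $r(r-1)/2<m\leq r(r+1)/2$, the $m$th new letter is asymptotically uniform on block $r$, and
\[
(Z_m-r^2+\ln c)/\eps_r\Rightarrow G.
\]
Vanishing scale constants can thus extract any limit from negligible relative differences between probabilities.
\end{example}

\section{A Statistical Implication.}

The quantities $p_{J_m}$ and $M_m$ are unknown to an observer, but each governs a waiting time that can be read from the sample. Starting at the $m$th discovery, let $D_m$ be the number of draws until the same letter occurs again, and let $\Delta_m$ be the number of draws until the next discovery.

\begin{corollary}
Let $P$ have infinite support.
\begin{enumerate}
\item Some rescaling $D_m/c_m$ converges to a non-exponential law on $(0,\infty)$ if and only if {\rm(C1)} or {\rm(C2)} holds.
\item Some rescaling $\Delta_m/c_m$ converges to a non-exponential law on $(0,\infty)$ if and only if {\rm(C1)} holds.
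\item Under {\rm(C2)}, if $n_m$ is the sample size at the $m$th discovery, then
\[
\Pr(D_m>xn_m)\to(1+x)^{\alpha-1},\qquad x>0.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Given the sample up to the $m$th discovery, $D_m$ is geometric with parameter $p_{J_m}$, and $p_{J_m}\to0$ almost surely. So $\ln D_m$ has the law of $Z_m+\ln E+o_p(1)$, with $E$ an independent standard exponential variable. The characteristic function $\Gamma(1+i\omega)$ of $\ln E$ has no zeros. By L\'evy's continuity theorem, $\ln(D_m/c_m)$ converges if and only if $Z_m-\ln c_m$ does. The limit of $D_m/c_m$ is exponential exactly when the latter limit is degenerate.

Part 1 now follows from Theorems \ref{direct} and \ref{types}, since under (C3) a non-degenerate limit requires $a_m\to\infty$. Part 2 follows in the same way from Theorem \ref{mass}, with $M_m$ in place of $p_{J_m}$. Under (C2), $D_m/\sigma_m\Rightarrow E/\Gamma_{1-\alpha}$. Also $n_m/\sigma_m\to1$ in probability, by Lemma \ref{dense} and the law of large numbers for the Poisson process. This gives part 3.
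\end{proof}

Regular variation and geometric decay are usually imposed on a tail as modelling assumptions. By part 1, one of them must hold whenever the return times of new letters settle, after rescaling, to a non-exponential law on $(0,\infty)$. Part 2 tells the two apart through the gaps between discoveries. Neither statement requires a labelling or an ordering of the alphabet.

\end{document}
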